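# Bistability of a Single Wireless Cell With User Mobility and Adaptive Modulation and Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Queueing models of a cell with adaptive modulation and coding (AMC) are used to predict blocking rates from traffic and mobility parameters. This paper shows that such a prediction can be impossible. In Li's model of one cell with mobile users, let the capacity $K$ and the arrival rates grow in proportion. With two zones, or with offered load at most one, the cell forgets its initial state in bounded time. With three zones, there are cells that have two operating regimes, each lasting a time exponential in $K$. Examples are constructed with bandwidth requirements $(5,2,1)$ and, with other requirements, at loads arbitrarily close to one. In a heavily overloaded example, the innermost zone has blocking rate below $\varepsilon$ in one regime and above $1-\varepsilon$ in the other. Hence no formula in the parameters predicts the observed blocking rate of that zone with worst-case error below the trivial $1/2$. The examples use no admission control, but their mobility rates differ greatly between zones.

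**Index Terms**—Adaptive modulation and coding, bistability, blocking rate, fluid limit, loss system, user mobility.

## I. Introduction

Under AMC, the bandwidth that a video connection needs depends on the position of its user. Li [1] models a cell as concentric zones that share one pool of bandwidth. Users move between neighboring zones, and a connection is dropped if its new requirement cannot be met. For static users, [1] gives a product-form solution. For mobile users, it gives an approximation with a fitted parameter, and proposes that operators tabulate the blocking rate against the traffic parameters in order to allocate bandwidth. However far the approximation is improved, this use of it assumes that the parameters determine the blocking rate that an operator sees.

Earlier work supports this assumption. A large loss network with static calls and no admission control has a unique limiting equilibrium [2]. Its fluid dynamics, derived by Hunt and Kurtz [3], converge to that equilibrium [4]. The equilibrium remains unique when calls with equal requirements move between large nodes [5].

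The closest known examples of bistability have other causes. Bean, Gibbens, and Zachary [6] obtain it on one resource by imposing acceptance controls. Gibbens, Hunt, and Kelly [7] obtain it from alternative routing. Antunes, Fricker, Robert, and Tibi [8] obtain it for mobile calls with unequal requirements, in a network whose number of nodes tends to infinity. The lifetimes of the regimes in these network models are studied in [9]–[11]. The model of [1] has one resource, and it accepts every request that fits.

The difficulty is that a full cell has only a few free units of bandwidth, and their distribution, which is not known explicitly, decides every admission. Here that distribution is controlled by a coupling for two zones, and by an analysis of its residues modulo one of the requirements for three zones.

This paper makes three contributions. First, bistability is ruled out for two zones and for loads up to one (Theorem 1). Second, both limits are shown to be sharp: suitable three-zone cells are bistable, at loads in any prescribed interval above one (Theorem 2). Third, an unconditional and optimal lower bound follows for the error of every blocking formula (Corollary 1). To the author's knowledge, these are the first bistable examples on a single resource without admission control.

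Section II defines the model. Section III states the theorems and develops the analysis. Section IV completes the proof of Theorem 2 with explicit cells, and Section V concludes.

## II. System Model

The cell has $K$ units of bandwidth and $M$ zones. A connection in Zone $m$ uses $c_m$ units, where $c_1>\dots>c_M\ge1$ are integers. With $n_m$ connections in Zone $m$, the free bandwidth is $s=K-c\cdot n$.

Requests arrive in Zone $m$ as a Poisson process of rate $K\lambda_m$, and are accepted if $s\ge c_m$. Each connection ends at rate $\mu>0$ and moves to Zone $m\pm1$ at rate $v_{m,m\pm1}\ge0$, with $v_{M,M+1}=0$. An inward move, to Zone $m+1$, always succeeds. An outward move from Zone $m\ge2$ succeeds if $s\ge\delta_m:=c_{m-1}-c_m$, and otherwise the connection is dropped. An outward move from Zone 1 is a handover and removes the connection.

A *cell* means a choice of $(c,\lambda,\mu,v)$, held fixed as $K\to\infty$. The scaled state $X=n/K$ lies in $\Sigma=\{x\ge0:c\cdot x\le1\}$. The subset where $c\cdot x=1$ is called the *face*.

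Without the capacity limit, the mean of $X$ would solve $\dot x=\lambda-Hx$. Here $H_{mm}=\mu+v_{m,m-1}+v_{m,m+1}$, $H_{m\pm1,m}=-v_{m,m\pm1}$, and the other entries vanish. The matrix $e^{-Ht}$ is nonnegative and is $O(e^{-\mu t})$. Put $x^\infty=H^{-1}\lambda$. The *offered load* is $\rho=c\cdot x^\infty$.

The *observed blocking rates* over $[0,T]$ are
$$
\beta_m(T)=\frac1T\int_0^T\mathbf 1\{s(t)<c_m\}\,dt,\qquad \beta(T)=\frac{\sum_m\lambda_m\beta_m(T)}{\sum_m\lambda_m}.
$$
For fixed $K$, their limits as $T\to\infty$ are the blocking rates studied in [1].

## III. Queueing Analysis

### A. Fluid Approximation

The drift of $X$ is $\lambda-HX-L(X,s)$, where
$$
L_m(x,s)=\lambda_m\mathbf 1\{s<c_m\}+v_{m+1,m}x_{m+1}\mathbf 1\{s<\delta_{m+1}\}
$$
and the second term is absent for $m=M$. The free bandwidth jumps with rates $KQ_X$, where $Q_x$ is the generator on $\mathbb Z_+$ with the following moves:

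- $-c_m$ at rate $\lambda_m$, if $s\ge c_m$;
- $+c_m$ at rate $\mu x_m$, and $+c_1$ at rate $v_{10}x_1$;
- $+\delta_{m+1}$ at rate $v_{m,m+1}x_m$;
- at rate $v_{m,m-1}x_m$ for $m\ge2$, the move $-\delta_m$ if $s\ge\delta_m$, and $+c_m$ otherwise.

For a measure $\pi$ on $\mathbb Z_+$ of mass $|\pi|\le1$, put
$$
G(x,\pi)=\lambda-Hx-\sum_s\pi(s)L(x,s),\qquad \Delta(x)=c\cdot(\lambda-Hx).
$$
A *fluid path* is a Lipschitz path $x(t)\in\Sigma$ together with a measurable family of such measures $\pi_t$. For almost every $t$ it must satisfy
$$
\dot x=G(x,\pi_t),\qquad \pi_tQ_{x(t)}=0,\qquad \pi_t=0\ \text{ if }\ c\cdot x(t)<1. \tag{1}
$$
The first lemma adapts the averaging principle of [3], with an exponential error bound.

**Lemma 1.** Fix a cell and $T,\eta>0$. There are $\gamma>0$ and a neighborhood of the cell's rate vector such that the following holds for all rates in the neighborhood, all large $K$, and all initial states. With probability at least $1-e^{-\gamma K}$, some fluid path of the fixed cell satisfies, for all $t\le T$ and all $m$,
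$$
|X(t)-x(t)|\le\eta,\qquad \Big|\int_0^t\big(\mathbf 1\{s(t')<c_m\}-\pi_{t'}[0,c_m)\big)dt'\Big|\le\eta .
$$

*Proof.* Consider the martingales
$$
X(t)-X(0)-\int_0^t\big(\lambda-HX-L(X,s)\big)dt',
$$
$$
\frac{\mathbf 1\{s(t)=j\}-\mathbf 1\{s(0)=j\}}K-\int_0^tQ_X(s,j)\,dt'\qquad(j\ge0).
$$
Their jumps have size $O(1/K)$ and occur at rate $O(K)$. Let $E_J$ be the event that the first martingale, and those with $j\le J$, stay within $1/J$ of zero on $[0,T]$. By the exponential martingale inequality, $E_J$ fails with probability exponentially small in $K$, uniformly over bounded rates and initial states.

It suffices to find $J$ such that every sample path in $E_J$, with $K\ge J$ and rates within $1/J$ of the fixed ones, has the stated property. Suppose there is a counterexample for every $J$. Each is within $1/J$ of a path with a common Lipschitz constant. Along a subsequence, therefore, $X\to x$ uniformly, and $\mathbf 1\{s(t)=j\}\to\pi_t(j)$ weak-* in $L^\infty[0,T]$ for every $j$.

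Then $|\pi_t|\le1$, and $\pi_t=0$ off the face because $s=K(1-c\cdot X)$. Each integrand above involves only finitely many of the indicators, with coefficients affine in $X$. Passing to the limit gives (1). The integrals of the indicators converge uniformly in $t$, so this fluid path approximates the late counterexamples, a contradiction. ∎

**Lemma 2.** If $x\ge0$ and $\pi Q_x=0$, then $\sum_s\pi(s)\,c\cdot L(x,s)=|\pi|\Delta(x)$. Hence $c\cdot G(x,\pi)=(1-|\pi|)\Delta(x)$, and each coordinate of $\sum_s\pi(s)L(x,s)$ lies in $[0,\Delta(x)^+]$.

*Proof.* The drift of $Q_x$ at $s$ is $c\cdot L(x,s)-\Delta(x)$. Apply $\pi Q_x=0$ to the function $\min(s,N)$ and let $N\to\infty$. Dominated convergence applies because rates and jumps are bounded. ∎

Off the face, $c\cdot\dot x=\Delta(x)$. Thus a fluid path cannot leave the face while $\Delta>0$. At almost every such time $c\cdot\dot x=0$, so $\pi_t$ is a probability measure by Lemma 2.

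### B. Scenario With One Regime

**Theorem 1.** Suppose that all $\lambda_m>0$, and that $M=2$ or $\rho\le1$. There are $x^*\in\Sigma$ and $b_1,\dots,b_M$ with the following property. For each $\eta>0$ there are $T,\gamma>0$ such that, for all large $K$, all initial states, and each $t\ge T$, with probability at least $1-e^{-\gamma K}$,
$$
|X(t)-x^*|\le\eta,\qquad \Big|\int_t^{t+1}\mathbf 1\{s(t')<c_m\}\,dt'-b_m\Big|\le\eta\quad\text{for all }m.
$$
If $\rho\le1$, then all $b_m=0$.

*Proof.* By Lemma 1 on $[t-T,t+1]$, it suffices to prove the corresponding convergence uniformly over fluid paths.

*Case $\rho\le1$.* Since $G\le\lambda-Hx$, every coordinate satisfies $x_m(t)\le x_m^\infty+O(e^{-\mu t})$. On the face, $c\cdot(x-x^\infty)\ge0$. These facts force $|x-x^\infty|=O(e^{-\mu t})$ there, and hence $\Delta(x)=O(e^{-\mu t})$. By Lemma 2, the loss term in (1) is $O(e^{-\mu t})$ almost everywhere. Therefore $x(t)\to x^\infty$ and $\lambda_m\pi_t[0,c_m)\to0$.

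*Case $M=2$, $\rho>1$.* The Cayley–Hamilton identity for $H$ and Lemma 2 give, for a constant $C$,
$$
\dot\Delta=\det H\,(\rho-c\cdot x)-(\operatorname{tr}H)\Delta+c\cdot H\sum_s\pi_t(s)L(x,s)\ \ge\ \det H\,(\rho-1)-C\Delta^+ .
$$
Since $\det H>0$, after a bounded time $\Delta$ stays above a positive constant. After a further bounded time, the path stays on the face and $|\pi_t|=1$.

Let $x,x'$ lie on the face with $x_1'-x_1\ge\eta$. Let $\pi,\pi'$ be invariant probabilities of $Q_x,Q_{x'}$. It is claimed that
$$
G_1(x,\pi)-G_1(x',\pi')\ge\kappa(\eta)>0. \tag{2}
$$
Let $d=\gcd(c_1,c_2)$. Replacing $s$ by $\lfloor s/d\rfloor$ and $c$ by $c/d$ in the two chains reduces the claim to $d=1$.

Run two walks $Z,Z'$ on $\{z\in\mathbb Z^2:c\cdot z\le0\}$. They make the moves of the cell, with free bandwidths $-c\cdot Z$ and $-c\cdot Z'$, at rates frozen at $x$ and $x'$. Start the free bandwidths with laws $\pi$ and $\pi'$. Write $Z'\preceq Z$ if $Z_1'\le Z_1$ and $Z_2'\ge Z_2$; compare the monotonicity arguments for static calls in [12], [13]. Translation by $e=(c_2,-c_1)$ does not change the free bandwidth, so $Z'\preceq Z$ can be arranged initially.

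For each move, use a common clock at the smaller of its two rates and an extra clock for the difference. The order is preserved, for the following reasons.

- If $Z_1'=Z_1$, then $Z'$ has no more free bandwidth than $Z$. A common Zone 1 arrival or outward move that succeeds for $Z'$ then succeeds for $Z$. An outward move lowers both second coordinates whether or not it succeeds.
- If $Z_2'=Z_2$, a Zone 2 arrival accepted by $Z$ is accepted by $Z'$.
- The other common moves are translations.
- Extra moves of $Z'$ are departures or moves from Zone 1. Extra moves of $Z$ are departures or moves from Zone 2. All of them widen the gap.

The same argument preserves $Z'+je\preceq Z$ for every integer $j$. Suppose that in a unit time interval only the two extra clocks for completed connections ring, at least $c_2$ times for $Z'$ and at least $c_1$ times for $Z$. Then $j$ can be increased by one. These events are independent over disjoint intervals, and have probability at least some $\kappa(\eta)>0$. Hence $\liminf(Z_1(t)-Z_1'(t))/t\ge\kappa(\eta)$ almost surely. The increments of $Z_1$ and $Z_1'$ over $[0,t]$, divided by $t\ge1$, are bounded in $L^2$ and have means $G_1(x,\pi)$ and $G_1(x',\pi')$. This proves (2).

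By (2), the first coordinates of any two fluid paths on the face approach each other at speed at least $\kappa(\eta)$ until they are within $\eta$. Applied also to time shifts, this shows that all paths converge uniformly to one point $x^*$, with $\Delta(x^*)>0$.

Finally, any pointwise limit $\pi$ of averages $\int_t^{t+1}\pi_{t'}dt'$, as $t\to\infty$ along any fluid paths, satisfies $\pi Q_{x^*}=0$ and $G(x^*,\pi)=0$. By Lemma 2, $|\pi|=1$. Its support is unbounded because $x^*\ne0$, so $G_m=0$ and $\lambda_m>0$ force $x_m^*>0$ for both $m$. The chain $\lfloor s/d\rfloor$ is then irreducible, which determines $b_m=\pi[0,c_m)$ uniquely. ∎

### C. Scenario With Two Regimes

Call a three-zone cell *bistable*, with disjoint closed intervals $I,I'$ as *windows*, if there are $\gamma>0$ and nonempty relatively open sets $O,O'\subset\Sigma$ with the following property. For large $K$ and $X(0)\in O$, with probability at least $1-e^{-\gamma K}$, one has $X_3(t)\in I$ for all $t\le e^{\gamma K}$. The same holds for $O'$ and $I'$.

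A statement about blocking rates *in a regime* is asserted with the same probability, simultaneously for all $T_0\le T\le e^{\gamma K}$. The constant $T_0$ does not depend on $K$.

**Theorem 2.** Bistable three-zone cells of each of the following kinds exist.

(a) The requirements are $c=(5,2,1)$, and the windows are $[0.49,0.76]$ and $[0.98,1]$.

(b) For any prescribed $\varepsilon\in(0,1/2)$, the windows are $[0,\varepsilon]$ and $[1-\varepsilon,1]$. In the first regime $\beta_3>1-\varepsilon$, and in the second $\beta_3<\varepsilon$. For some constant $a_0>0$, the accepted fraction $1-\beta$ is at least $a_0/\varepsilon$ in the first regime and at most $a_0$ in the second.

(c) The load $\rho$ lies in any prescribed nonempty open subinterval of $(1,\infty)$, and the values of $\beta$ in the two regimes lie in disjoint closed intervals.

In each case the property holds for a nonempty open set of strictly positive rates, and the total-variation mixing time is $e^{\Theta(K)}$.

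The construction uses integers $g,k\ge2$, positive constants $R,w,u,\mu$, and a large $h$:
$$
\begin{gathered}
c=(kg+1,\ g,\ 1),\qquad \lambda=(0,\ 1,\ \mu R),\\
v_{21}=gu,\qquad v_{23}=g\mu w,\qquad v_{10}=h-\mu,\qquad v_{12}=v_{32}=0.
\end{gathered}\tag{3}
$$
The zero rates are made positive at the end. Put $\delta=\delta_2=(k-1)g+1$, and let $z=gx_2$ be the share of bandwidth held by Zone 2. Table I lists the moves of $Q_x$.

**Table I. Moves of the free bandwidth.**

| Event | Rate | Change of $s$ |
|---|---|---|
| Zone 2 arrival | $1$ | $-g$, if $s\ge g$ |
| Move $2\to1$ | $\theta=uz$ | $-\delta$ if $s\ge\delta$, else $+g$ |
| Zone 1 exit | $F=hx_1$ | $+(kg+1)$ |
| Move $2\to3$ | $S=\mu wz$ | $+(g-1)$ |
| Zone 3 arrival | $\ell=\mu R$ | $-1$, if $s\ge1$ |
| Zone 3 completion | $D=\mu x_3$ | $+1$ |
| Zone 2 completion | $B=\mu x_2$ | $+g$ |

The idea is as follows. Zone 2 quickly takes free blocks of $g$ units, and Zone 3 depends on the remainder. Inward moves create remainders at a rate linear in $z$. Successful outward moves consume them at a rate of order $z^k$. A crowded Zone 2 therefore starves Zone 3, which leaves room for Zone 2 to stay crowded.

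Here
$$
\Delta=g+\delta\theta+\ell-c_1F-(g-1)S-D-gB .
$$
When $\Delta>0$ and $D>0$, the chain is irreducible and positive recurrent. Write $\Pr$ and $E$ for its stationary law and expectation. This law is continuous in the rates, because Lemma 2 prevents mass from escaping in a limit. With $p=\Pr\{s\ge1\}$,
$$
G_1=\theta\Pr\{s\ge\delta\}-F,\qquad G_3=\ell p+S-D. \tag{4}
$$
Congruences below are modulo $g$, and $p_r=\Pr\{s\equiv r\}$ for $r=0,\dots,g-1$.

**Lemma 3.** Fix $g$. Consider a sequence of these chains with $\theta,\ell,D>0$, $\theta\to\theta_0<1$, and $k^2\tau\to0$, where $\tau=\theta^k+F+S+\ell+D+B$. Put
$$
A=(1-\theta)^2\theta^k,\qquad \varphi=(1-\theta)^2F,\qquad \omega_0=\theta_0,\qquad \omega_r=1\ \ (r\ne0).
$$
Then $G_1=Ap-\varphi+o(\tau)$, and for every residue $r$,
$$
\frac{G_1+G_3}{g}=\big(S+(\ell+A)\omega_r\big)p_r-(D+\varphi)p_{r-1}+o(\tau). \tag{5}
$$

*Proof. Step 1: the typical free bandwidth.* The level $\lfloor s/g\rfloor$ is dominated by a single-server queue with service rate 1, single arrivals at rate $\theta'=\theta+S+D+B$, and batches of size $k+1$ at rate $F$. Its stationary generating function is
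$$
\frac{1-\theta'-(k+1)F}{1-\theta'\zeta-F(\zeta+\dots+\zeta^{k+1})}.
$$
Since $k^2\tau\to0$, this queue converges in law and in mean to a geometric variable of ratio $\theta_0$. Hence $s$ is uniformly integrable along the sequence. Moreover, for fixed $j$,
$$
\Pr\{s=gj+r\}=p_r(1-\theta_0)\theta_0^{\,j}+o(1). \tag{6}
$$
For $\theta_0=0$, this follows from the domination. For $\theta_0>0$, necessarily $k\to\infty$. By tightness, every limit law then solves the balance equations of $g$ disconnected M/M/1 queues of load $\theta_0$, which gives (6). In particular,
$$
\Pr\{s\equiv r,\ s\ge1\}=\omega_rp_r+o(1). \tag{7}
$$

*Step 2: the tail.* Apply stationarity to the function $(s-c_1-gN)^+$, truncated as in Lemma 2. A drop lands below $c_1$ and contributes nothing. Therefore
$$
g\Pr\{s\ge c_1+g(N+1)\}\le F\,E(s-gN)^++g(S+D+B)\Pr\{s>gN\}.
$$
Uniform integrability now gives
$$
\lim_{N\to\infty}\limsup\ \tau^{-1}\Pr\{s\ge\delta+gN\}=0. \tag{8}
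$$

*Step 3: successful outward moves.* With $i=\lfloor(s-\delta)/g\rfloor$, define
$$
\psi(s)=\begin{cases}\theta^{1-i},&i\le0,\\ 1-(1-\theta)(1+\theta)^{-i},&i\ge0.\end{cases}
$$
This function is increasing and lies in $[0,1]$. It tends to zero at each fixed $s$: either $k\to\infty$ and $i\to-\infty$, or $\theta\to0$ and $\psi(s)\le\theta(1+s)$.

Apply the generator to $\psi(s)\mathbf 1\{s\equiv r\}$. By direct substitution, the first two rows of Table I contribute

- $(1-\theta)\psi(r)$ at $s=r$, where $\psi(0)=\theta^{k+1}$ and $\psi(r)=\theta^k$ for $r\ne0$;
- $-\theta$ at $s\ge\delta$ with $s\equiv r$;
- $\theta\psi(s-\delta)$ at $s\ge\delta$ with $s\equiv r+1$;

and zero elsewhere. By tightness, $E\psi(s+g)\to0$, so the last four rows contribute $o(\tau)$ in expectation. For the third row,
$$
\psi(s+c_1)=1-(1-\theta)(1+\theta)^{-\lfloor s/g\rfloor-1}.
$$
Summing against (6) shows that this row contributes $F\big(1-(1-\theta)^2\big)p_{r-1}+o(\tau)$. Stationarity and (6) thus give
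$$
\theta\Pr\{s\equiv r,\ s\ge\delta\}=A\omega_rp_r+(F-\varphi)p_{r-1}+U_r+o(\tau), \tag{9}
$$
where $U_r=\theta E[\psi(s-\delta);\,s\equiv r+1,\,s\ge\delta]$. For each fixed $N$,
$$
\sum_rU_r\le\psi(gN)\,\theta\Pr\{s\ge\delta\}+\Pr\{s\ge\delta+gN\}.
$$
Sum (9) over $r$ and use (8) and $\psi(gN)\to0$. This yields $\theta\Pr\{s\ge\delta\}=O(\tau)$. Letting $N\to\infty$ in the last display then yields $U_r=o(\tau)$. The formula for $G_1$ follows from (4), (7), and (9).

*Step 4: the flow between residues.* The quantity
$$
Sp_r+\ell\Pr\{s\equiv r,\,s\ge1\}+\theta\Pr\{s\equiv r,\,s\ge\delta\}-(F+D)p_{r-1}
$$
is the flow of steps $-1$ out of residue $r$, minus the flow of steps $+1$ into it. Balance at each residue makes it independent of $r$. By (4), its sum over $r$ is $G_1+G_3$. Substituting (7) and (9) gives (5). ∎

Now fix $g,R,w$, and let $(k,u,\mu)$ run through a sequence such that
$$
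k^2\mu\to0,\qquad \mu/u\to0,\qquad\text{and either } u\to0,\ \text{ or } u=1 \text{ and } k\to\infty. \tag{10}
$$
Put $u_0=\lim u$. For $z\in(0,1)$, let $a(z)=\lim(1-uz)^2(uz)^k/\mu\in[0,\infty]$, where this limit exists. Define
$$
f(\theta,q)=(1+q)^{1-1/g}(\theta+q)^{1/g}-q,
$$
$$
\Phi(z)=(1+w)z-1+R\,f\Big(u_0z,\ \frac{wz}{R+a(z)}\Big). \tag{11}
$$
The next lemma shows that $\Phi$ gives the sign of the drift of Zone 3 whenever Zone 1 is in balance. Let $\hat G(z,F)$ denote the drifts (4) at $x_2=z/g$ and $x_3=1-z$, with $F$ treated as a free parameter. They do not depend on $h$.

**Lemma 4.** Assume (10). Let $0<z_1<z_2<1$ satisfy $\Phi(z_1)<0<\Phi(z_2)$, and put $\bar F=k^{-1}\big(\mu+(uz_2)^k\big)^{1/2}$. For all sufficiently late members of the sequence:

(i) $\hat G_1(z,\bar F)<0$ for all $z\in[z_1,z_2]$;

(ii) if $i\in\{1,2\}$, $0\le F\le2\bar F$, and $\hat G_1(z_i,F)=0$, then $\hat G_3(z_i,F)$ is nonzero and has the sign of $\Phi(z_i)$.

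*Proof.* By (10), $k^2\bar F\to0$ and $\mu+(uz_2)^k=o(\bar F)$. Thus Lemma 3 applies along any sequence of counterexamples, after passing to a subsequence on which $z$ converges. For (i), it gives $\hat G_1/\bar F\to-(1-\theta_0)^2<0$.

For (ii), write $z=z_i$ and $a=a(z)$. The equation $G_1=0$ gives $\varphi=Ap+o(\tau)$, so $\tau=O(\ell+A)$. Pass to a subsequence on which $p$ and all $p_r$ converge, and use the same symbols for their limits. Dividing (5) by $\ell+A$ gives
$$
(q+\omega_r)p_r-\nu p_{r-1}=j\quad\text{for all }r, \tag{12}
$$
where
$$
q=\frac{wz}{R+a},\qquad \nu=\lim\frac{D+Ap}{\ell+A},\qquad j=\lim\frac{G_3}{g(\ell+A)}.
$$
Write $f=f(\theta_0,q)$ and $\nu_*=q+f$, so that $\nu_*^g=\prod_r(q+\omega_r)$. Then
$$
j\ge0\ \Rightarrow\ \nu\le\nu_*,\qquad j\le0\ \Rightarrow\ \nu\ge\nu_*. \tag{13}
$$
Indeed, the first implication is trivial if $\nu=0$, and the second if $\nu_*=0$. Otherwise (12) carries positivity around the cycle of residues, so all $p_r>0$. Multiplying the $g$ inequalities given by (12) proves (13).

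By (4), $G_3/\mu$ tends to $\xi=R(p-f)+\Phi(z)$. If $a=\infty$, then $j=q=0$ and $\nu=p$. Hence $p=f$ by (13), and $\xi=\Phi(z)$. If $a<\infty$, then $j=\xi/(g(R+a))$ and
$$
(R+a)(\nu-\nu_*)=a(p-f)-\Phi(z).
$$
Suppose that $\Phi(z)>0$ and $\xi\le0$. Then $p<f$, so $\nu<\nu_*$ while $j\le0$. This contradicts (13). The case $\Phi(z)<0$ is symmetric. ∎

**Proposition 1.** Under the assumptions of Lemma 4, let $\eta>0$. Take a sufficiently late member of the sequence, and then a sufficiently large $h$. There are a nonempty relatively open $O\subset\Sigma$ and $\gamma,T_0>0$ such that the following holds for all rates near (3), all large $K$, and $X(0)\in O$. With probability at least $1-e^{-\gamma K}$, for all $t\le e^{\gamma K}$ and $T_0\le T\le e^{\gamma K}$, each of the numbers
$$
1-X_3(t),\qquad \frac{1-\beta(T)}u,\qquad \frac{1-R\,(1-\beta_3(T))}{1+w} \tag{14}
$$
lies in $[z_1-\eta,\,z_2+\eta]$.

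*Proof.* Fix a late member. Then Lemma 4 holds, and $\Delta\ge1$ at all points of $\Sigma$ with $F\le2\bar F$. By Lemma 4(ii) and compactness, there is $\Lambda>0$ such that, on $0\le F\le2\bar F$,
$$
\hat G_3(z_1,F)<\Lambda\hat G_1(z_1,F)^2,\qquad -\hat G_3(z_2,F)<\Lambda\hat G_1(z_2,F)^2. \tag{15}
$$
(This is the device of Finsler's lemma.) Put $\Psi_i(F)=-\Lambda\int_0^F\hat G_1(z_i,F')\,dF'$, extended as a constant beyond $2\bar F$. Let $W=\max(W_0,W_1,W_2)$, where
$$
\begin{aligned}
W_0&=hx_1-\bar F,\\
W_1&=x_3-(1-z_1)+\Psi_1(hx_1)/h,\\
W_2&=(1-z_2)-x_3+\Psi_2(hx_1)/h .
\end{aligned}
$$
Along a fluid path on the face, with $F<2\bar F$,
$$
\dot W_0=hG_1,\qquad \dot W_1=G_3-\Lambda\hat G_1(z_1,F)G_1,\qquad \dot W_2=-G_3-\Lambda\hat G_1(z_2,F)G_1 .
$$
At points of the face with $W\le0$, the pair $(gx_2,x_3)$ is within $O(1/h)$ of $(z,1-z)$ for some $z\in[z_1,z_2]$. If also $W_i=0$ with $i\in\{1,2\}$, one can take $z=z_i$. Hence, by Lemma 4(i), (15), and continuity, for large $h$ one has $\dot W_i<0$ wherever $W_i=W=0$ on the face. Fix such an $h$. By compactness, for every small $\kappa\in(0,\bar F)$, one has $\dot W\le-\kappa$ almost everywhere while the path is on the face and $|W|\le\kappa$.

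Let $O=\{x\in\Sigma:W(x)<0,\ c\cdot x>1-\zeta\}$, with $\zeta>0$ small. It contains $(0,z/g,1-z)$ for $z_1<z<z_2$. A fluid path starting within $\zeta$ of $O$ reaches the face in time $O(\zeta)$, because $\Delta\ge1$, and does so before $W$ exceeds $\kappa/2$. It then stays on the face, keeps $W\le\kappa/2$, and has $W\le-\kappa$ at time 2.

Apply Lemma 1 on $[0,2]$ with a small tolerance $\eta'$. From any $X(0)\in O$, except with probability $e^{-\gamma'K}$, one has $X(2)\in O$, and throughout the interval $W(X)\le\kappa$ and $c\cdot X\ge1-O(\zeta)$. By the Markov property, this repeats over $\lceil e^{\gamma'K/2}\rceil$ consecutive intervals, except with exponentially small probability. For large $h$ and small $\kappa,\zeta$, both $1-X_3$ and $gX_2$ then stay within $\eta/2$ of $[z_1,z_2]$.

It remains to treat the blocking rates. The fluid equations for Zones 2 and 3 are
$$
\dot x_2=1-\pi_t[0,g)-(u+\mu w+\mu/g)\,gx_2,\qquad \dot x_3=\mu\big[R(1-\pi_t(0))+wgx_2-x_3\big].
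$$
Integrate them over the consecutive intervals, use both estimates of Lemma 1, and add. With bars denoting time averages,
$$
1-\beta_2=(u+\mu w+\mu/g)\,g\bar X_2,\qquad R(1-\beta_3)=\bar X_3-wg\bar X_2,
$$
up to errors $C(\eta'+1/T)$, where $C$ depends only on the fixed cell. For rates close to (3), $\beta=\beta_2+O(\mu)$, and $\mu/u\to0$ along the sequence. Taking $\eta'$ small and $T_0$ large proves (14). ∎

## IV. Numerical Examples

By Proposition 1, a bistable cell results from any two disjoint intervals on each of which $\Phi$ passes from negative to positive. One takes a member of the sequence and an $h$ that work for both intervals. The three examples below prove Theorem 2, and each satisfies (10). No simulation is used.

*Example (a): requirements $(5,2,1)$.* Take $g=k=2$, $R=400$, $w=1$, $\mu=(u/1600)^2$, and $u\to0$. Then
$$
\Phi(z)=2z-1+400f(0,q),\qquad q=\frac z{400+(1600z)^2},\qquad \sqrt q-q\le f(0,q)\le\sqrt q .
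$$

**Table II. Signs of $\Phi$ in Example (a).**

| $z$ | $q$ | $400f(0,q)$ | $\Phi(z)$ |
|---|---|---|---|
| $1/1600$ | $<800^{-2}$ | $<1/2$ | negative |
| $1/80$ | $1/64000$ | $>3/2$ | positive |
| $1/4$ | $<800^{-2}$ | $<1/2$ | negative |
| $1/2$ | $>0$ | $>0$ | positive |

The intervals $[1/4,1/2]$ and $[1/1600,1/80]$, with $\eta=1/200$, give the stated windows.

*Example (b): almost complete reversal.* Put $e=\varepsilon/4$. Take $R=1$, $w=e$, $\mu=(eu)^k$, and $u\to0$, with $g$ and $k$ fixed as follows. Here
$$
\Phi(z)=(1+e)z-1+f(0,q),\qquad q=\frac{ez}{1+(z/e)^k}.
$$
At $z=e$, one has $q=e^2/2$ for every $k$, and $f(0,q)\to1$ as $g\to\infty$. Fix $g$ with $\Phi(e)>0$. At $z=1-e$, one has $q\to0$ as $k\to\infty$, so $\Phi(1-e)\to-e^2$. Fix $k$ with $\Phi(1-e)<0$. Also, $\Phi<0$ near $z=0$ and $\Phi>0$ near $z=1$.

Apply Proposition 1, with $\eta=e/2$, to intervals $[1-e,z'']$ and $[z',e]$. The first regime has
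$$
X_3\le2e,\qquad 1-\beta_3\le1-(1+e)(1-\tfrac32e)<\varepsilon,\qquad 1-\beta\ge u/2 .
$$
The second has
$$
X_3\ge1-2e,\qquad \beta_3\le\tfrac32e(1+e)<\varepsilon,\qquad 1-\beta\le2eu .
$$
This proves (b) with $a_0=2eu$.

*Example (c): any overload.* Choose $b>0$ with $1+2b$ in the prescribed interval. Take $g=2$, $u=1$, $R=w=b$, $\mu=z_*^k$, and $k\to\infty$, where $z_*\in(0,1)$ is chosen below. Then $a(z)=0$ for $z<z_*$, and $a(z)=\infty$ for $z>z_*$. On these two ranges, $\Phi$ equals
$$
\Phi_-(z)=b\sqrt{2z(1+z)}+z-1\qquad\text{and}\qquad \Phi_+(z)=b(z+\sqrt z)+z-1,
$$
respectively. Both functions increase from $-1$ to $2b$ on $[0,1]$. Since
$$
2z(1+z)-(z+\sqrt z)^2=(z-\sqrt z)^2>0\qquad(0<z<1),
$$
their zeros satisfy $z_-<z_+$. Choose $z_*$ between them, and apply Proposition 1 to short intervals around $z_-$ and $z_+$. In the two regimes, $\beta$ is as close as desired to $1-z_-$ and $1-z_+$.

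The load is
$$
\rho=b+\frac{2+2b+2(2k+1)/h}{2+\mu(2b+1)},
$$
which tends to $1+2b$ as $h\to\infty$ and then $k\to\infty$. This proves (c). For instance, near $\rho=3$ the two blocking rates are close to $3-\sqrt5$ and $3/4$.

*Positive rates and mixing time.* Proposition 1 holds in a neighborhood of (3), which contains an open set of strictly positive rates. Two copies of the cell, started in $O$ and $O'$, are at total-variation distance $1-o(1)$ at time $e^{\gamma K}$. This gives the lower bound on the mixing time.

Conversely, from any state, the probability that no request arrives during one time unit and that all connections end is at least $e^{-K\sum_m\lambda_m}(1-e^{-\mu})^K$. Doeblin's condition gives the upper bound $e^{O(K)}$. Theorem 2 is proved. ∎

**Corollary 1.** Consider the cell of Theorem 2(b), with $K$ large, and any estimate that depends only on the cell and on $K$. An estimate of $\beta_3$ is in error by at least $1/2-\varepsilon$ in one of the two regimes. An estimate of $1-\beta$ is in error by a factor of at least $\varepsilon^{-1/2}$ in one of them.

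*Proof.* The two ranges of $\beta_3$ are at least $1-2\varepsilon$ apart. The two ranges of $1-\beta$ are separated by a factor of at least $1/\varepsilon$. ∎

The first bound is optimal as $\varepsilon\to0$, since the constant estimate $1/2$ never errs by more than $1/2$. The corollary applies to the approximation of [1] for every value of its fitted parameter, and equally to the exact stationary solution.

## V. Conclusions

For a large cell with two zones, or with load at most one, the parameters determine the observed blocking rates after a bounded time. With three zones and overload they need not do so, for a time exponential in the capacity. In that case, no improvement of the formulas of [1] can make a table indexed only by the parameters reliable for all cells.

The examples need strongly unequal mobility rates. Examples (b) and (c) also need a large ratio $c_1/c_3$. In Examples (a) and (b), almost all requests to the cell as a whole are blocked in both regimes, and in Example (c) the gap between the regimes is small when the load is near one. Whether bistability can occur with equal mobility rates, as assumed in most of the experiments of [1], remains open.
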